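# Lazy NET-FLEET: How Much Gradient Correction Linear Speedup Needs in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ workers, $S$ communication rounds and $K$ local updates per round, NET-FLEET attains the linear-speedup rate $O(1/\sqrt{mKS})$ for $K$ up to $S^{1/3}/m$, without a bound on data heterogeneity. It refreshes a gradient correction in every round from one stochastic gradient per worker. We determine how far this can be improved. We keep its model update and allow *any* correction that is refreshed $R$ times and computed from $N\ge R$ stochastic gradients per worker. For unit problem constants, a fixed spectral gap and step-sizes up to $1/K$, the optimal error is

$$\Theta\Big(\frac1{\sqrt{mKS}}+\frac1{(KS^2)^{1/3}}+\frac1{\sqrt{RS}}+\frac1{(NS^3)^{1/5}}\Big).$$

The exponent $1/3$ cannot be raised for NET-FLEET itself. Changing one line raises it to $3/5$, and no correction that reads one gradient per round does better. Moreover, linear speedup needs only $\Theta(mK)$ refreshes in the entire run, however large $S$ is. Fewer do not suffice even when the correction knows all the objectives.

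## 1 Introduction

In decentralized federated learning (FL), $m$ workers on a network solve

$$\min_x\ f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only worker $i$ can sample gradients of $f_i$. Local updates save communication, but they pull the workers apart when the $f_i$ differ. The NET-FLEET algorithm of Zhang et al. [1] counters this drift by adding a correction to each local gradient. Its authors obtain linear speedup with $K=S^{1/3}/m$, assuming only smoothness, bounded variance and a lower bound on $f$. Their correction has two features whose necessity has not been settled.

**(C1) It reads few samples.** The local recursion telescopes, so the correction depends on only one of the $K$ gradients drawn in a round. The noise in that gradient is then applied $K$ times. Later methods allow larger $K$ by reading all $K$ gradients [2, 4].

**(C2) It is refreshed often.** The correction changes in every round, which in NET-FLEET requires a second transmitted vector.

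This leads to our question: *how often must a gradient correction be refreshed, and how many gradients must it read, for linear speedup to hold?*

We answer both parts up to constant factors.

- **Lower bounds for all corrections.** Linear speedup requires $R=\Omega(mK)$ refreshes and $N=\Omega((mK)^{5/2}/\sqrt S)$ gradients per worker. The correction may be nonlinear, randomized and computed centrally, and the constant step-size is arbitrary.
- **A matching algorithm.** Lazy NET-FLEET damps the mixing of the tracker and performs it only in some rounds. It meets both bounds at once. At $K=S^{1/3}/m$, it needs $S^{1/3}$ tracker exchanges instead of $S$.
- **The limit on local updates.** NET-FLEET loses linear speedup beyond $K\asymp S^{1/3}/m$. Among all corrections that read one gradient per round, the exact limit is $K\asymp\min\{S^{3/5}/m,\ S/m^3\}$.

Section 2 discusses earlier work, and Section 3 defines the class of methods and the algorithm. Section 4 states the results and key lemmas, and Section 5 concludes. Appendix A contains the proofs.

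## 2 Related Work

**1) Corrections from one gradient per round.** The exponent $1/3$ of [1] reappears in later analyses. Ge and Chang [3] require $K\le(S/m^5)^{1/3}$. The bound of Liu et al. [2] for periodical gradient tracking gives $K\lesssim S^{1/3}/m$, and they identify the noise of the single sample as the cause. These results are upper bounds.

**2) Corrections from all gradients.** SCAFFOLD [5], K-GT [2] and LED [4] build their corrections from a whole round of gradients, so they have $R=S$ and $N=KS$ in our accounting. LED transmits one vector per round and attains the first two terms of our Theorem 1. We find the smallest $R$ and $N$ that preserve this rate.

Damping and infrequent updates are not new ideas. Precedents include separate mixing matrices for the tracker [6], dual step-sizes [7], randomly refreshed shifts [8] and lazy uploads [9]. Our upper bound unrolls the disagreement as a convolution, as in [10, 11].

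**3) Lower bounds.** There are lower bounds for uncorrected local and decentralized SGD [5, 12, 13] and for the standard gradient-tracking recursion [11]. Each concerns a fixed algorithm. The oracle bounds of [14, 15] cover broad classes of algorithms but do not count refreshes or the samples behind them. We know of no earlier lower bound on either quantity.

Our constructions borrow two devices: a jump in curvature that turns disagreement into bias [13], and an oracle that is informative only with small probability [16].

## 3 Problem Statement and Algorithm Design

### 3.1 Decentralized FL with Gradient Correction

Let $m\ge3$ and $S\ge2$. The consensus matrix $W$ is nonnegative, symmetric and doubly stochastic. Its second-largest eigenvalue magnitude is $\lambda<1$, and $p\triangleq1-\lambda$. We index steps by $t=sK+k$ and put $T=SK$. Let $W_t=W$ if $K\mid t$, and $W_t=I$ otherwise.

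We write $|\cdot|$ for the Euclidean norm. For a stack $\mathbf a=(a^{(1)},\dots,a^{(m)})$, let $\bar a$ be its mean, $Q\mathbf a=(a^{(i)}-\bar a)_i$, and $\|\mathbf a\|^2=\frac1m\sum_i|a^{(i)}|^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

A *corrected method* starts all workers at $x^0$ and iterates

$$\mathbf x_{t+1}=W_t\mathbf x_t-\eta(\mathbf g_t+\mathbf c_t),\tag{2}$$

where $g_t^{(i)}$ is a stochastic gradient of $f_i$ at $x_t^{(i)}$. The correction $\mathbf c_t$ satisfies $\bar c_t=0$, is fixed before $\mathbf g_t$ is drawn, and obeys $\mathbf c_{t+1}=\mathbf c_t$ unless $K\mid t$. We measure two resources.

- The method *uses $R$ refreshes* if $\mathbf c_{t+1}\ne\mathbf c_t$ for at most $R$ values of $t$. These times may be chosen adaptively.
- The method *reads $N$ gradients* if the sequence $(\mathbf c_t)$ is a function of an independent random seed and of $N$ stochastic gradients per worker, taken at prescribed times. These may be among the $\mathbf g_t$, or extra oracle calls at points that depend on the entire past.

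The function in the second definition is arbitrary and may pool the gradients of all workers. A correction computed from the iterates is covered by taking $N=KS$.

NET-FLEET is a corrected method. Subtracting $\mathbf g_t$ from its tracker $\mathbf y_t$ gives (2) with

$$\mathbf c_0=0,\qquad \mathbf c_{t+1}=\mathbf c_t-(I-W_t)(\mathbf c_t+\mathbf g_t).\tag{3}$$

It therefore has $R=N=S$.

We use the convergence metric $\mathcal E$ of [1, Theorem 1] and its gradient part $\mathcal G$:

$$\mathcal G=\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x_t)|^2,\qquad \mathcal E=\mathcal G+\frac{L^2}T\sum_{t<T}\mathbb E\|Q\mathbf x_t\|^2.\tag{4}$$

### 3.2 The Lazy NET-FLEET Algorithm

The tracker is mixed with a matrix $V$, and we put $\nu\triangleq1-\lambda_2(V)$. The default is $V=W$, for which $\nu\ge p$. With $\lceil1/p\rceil$ exchanges per refresh one can use $V=W^{\lceil1/p\rceil}$, for which $\nu\ge1/2$.

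> **Algorithm 1 (Lazy NET-FLEET).**
> **Input:** step-size $\eta$, period $H\le S$, damping $\beta\in(0,1/2]$, batch size $b$.
> Set $\mathbf c_0=0$. For $t=0,\dots,T-1$:
> 1. Draw $\mathbf g_t$ and update the model by (2).
> 2. If $HK\nmid t$, keep $\mathbf c_{t+1}=\mathbf c_t$.
> 3. If $HK\mid t$, let $\hat{\mathbf g}_t$ be the average of $\mathbf g_t$ and $b-1$ further stochastic gradients at $\mathbf x_t$. Set $\mathbf c_{t+1}=\mathbf c_t-\beta(I-V)(\mathbf c_t+\hat{\mathbf g}_t)$.

**Remark 1.** For $H=b=1$ and $V=W$, only the tracker-mixing line of NET-FLEET changes. It becomes

$$\mathbf y_{s,1}=\big((1-\beta)I+\beta W\big)\mathbf y_{s,0}+\mathbf g_{s,1}-\mathbf g_{s,0}.$$

This version attains the exponent $3/5$ with no extra samples, memory or messages.

## 4 Theoretical Performance Analysis

**Assumption 1.** For constants $\Delta,L,\sigma>0$:

1. $f(x^0)-\inf f\le\Delta$.
2. Each $\nabla f_i$ is $L$-Lipschitz.
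3. Each oracle call uses fresh independent randomness and returns an unbiased estimate of the gradient with variance at most $\sigma^2$.

Heterogeneity enters only through its initial value $\zeta^2\triangleq\frac1m\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2$. For a given method, $\mathcal E^*$ and $\mathcal G^*$ denote the suprema of (4) over instances of any dimension that satisfy Assumption 1 and $\zeta^2\le L\Delta$. All our hard instances have $\zeta=0$ and convex $f$. Throughout, $1\le R\le\min\{S,N\}$.

**Theorem 1 (Convergence of Lazy NET-FLEET).** *Let $H=\lceil S/R\rceil$ and $b=\lfloor N/R\rfloor$, so that Algorithm 1 uses $R$ refreshes and reads at most $N$ gradients. Under Assumption 1, there are $\eta\le p/(KL)$ and $\beta$, given in Appendix A.3, such that*

$$\mathcal E\lesssim\sqrt{\frac{L\Delta\sigma^2}{mKS}}+\Big(\frac{L\Delta\sigma}{S\sqrt{pK}}\Big)^{2/3}+\frac{L\Delta}{\sqrt{\nu pRS}}+\Big(\frac{L^4\Delta^4\sigma^2}{\nu p^3NS^3}\Big)^{1/5}+\frac{L\Delta+\zeta^2}{pS}.\tag{5}$$

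**Theorem 2 (Lower bound for every correction).** *Let $\sigma^2\le L\Delta\sqrt S$. On every network, every corrected method with $\eta\le1/(KL)$ that uses $R$ refreshes and reads $N$ gradients satisfies*

$$\mathcal E^*\gtrsim\sqrt{\frac{L\Delta\sigma^2}{mKS}}+\Big(\frac{L\Delta\sigma}{S\sqrt K}\Big)^{2/3}+\frac{L\Delta}{\sqrt{RS}}+\Big(\frac{L^4\Delta^4\sigma^2}{NS^3}\Big)^{1/5}.\tag{6}$$

*The first two terms are lower bounds for every $\eta>0$.*

Since $R\le S$, the bounds (5) and (6) match whenever $p$ is bounded below. The original algorithm pays a further term.

**Proposition 3 (Lower bound for NET-FLEET).** *If $\sigma^2\le L\Delta\sqrt S$, then NET-FLEET has $\mathcal E^*\gtrsim(pL\Delta\sigma/S)^{2/3}$ for every $\eta>0$ and every $K$.*

For the question of linear speedup, the step-size restriction in Theorem 2 can be dropped.

**Corollary 4 (Linear speedup).** *Let $L=\Delta=\sigma=1$, and let $p$ be bounded below. Some corrected method, with some constant step-size, achieves $\mathcal E^*=O(1/\sqrt{mKS})$ if and only if*

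$$K=O(S/m^3),\qquad R=\Omega(mK),\qquad N=\Omega\big((mK)^{5/2}/\sqrt S\big).$$

*For $R=N=S$, the condition is $K=O(\min\{S^{3/5}/m,\ S/m^3\})$. NET-FLEET requires $K=O(S^{1/3}/m)$.*

**Remark 2.** The following heuristic explains the thresholds. Put $\gamma=\eta KL$. An error $e$ in the correction perturbs the averaged gradient by about $\gamma e$, so a target gradient norm $\epsilon$ tolerates $e\approx\epsilon/\gamma$. The ideal correction moves by about $\gamma\epsilon$ per round. One correction therefore lasts $\gamma^{-2}$ rounds and takes $\gamma^2\sigma^2/\epsilon^2$ samples to estimate. Linear speedup has $\gamma^2\approx mK/S$, which gives the stated $R$ and $N$.

### 4.1 Key Lemmas

Define

$$X^2=\frac{L^2}T\sum_{t<T}\mathbb E\|Q\mathbf x_t\|^2,\qquad D_t=\frac1m\sum_i\nabla f_i(x_t^{(i)}),\qquad D^2=\frac1T\sum_{t<T}\mathbb E|D_t|^2.$$

Theorem 1 combines the standard descent inequality with a consensus bound that allows a slowly updated tracker.

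**Lemma 1.** *If $\eta L\le1/2$, then $\mathcal G+D^2/2\le2\Delta/(\eta T)+\eta L\sigma^2/m+X^2$.*

**Lemma 2.** *Put $h=\eta KL/p$, $P=HK$ and $P'=P/(\beta\nu)$. If $h\le1/16$ and $h\eta LP'\le1/16$, then Algorithm 1 satisfies $X\lesssim h\Gamma+\eta L\sigma\sqrt{K/p}$, where*

$$\Gamma=\eta LP'D+\eta L\sigma\sqrt{P'/m}+\zeta\sqrt{P'/T}+\sigma\sqrt{\beta/b}.$$

The lower bound starts from three elementary estimates that no correction can avoid.

**Lemma 3.** *Every corrected method satisfies:*

- *(a) $\mathcal G^*\gtrsim\min\{L\Delta,\Delta/(\eta T)\}$;*
- *(b) $\mathcal G^*\gtrsim\eta L\sigma^2/m$ if $\eta LT\ge1$;*
- *(c) $\mathcal E^*\gtrsim\eta^2L^2K\sigma^2$.*

In the next construction, the ideal correction grows linearly as the method makes progress. A piecewise constant correction cannot follow it. An extra coordinate converts the resulting disagreement into a gradient that the correction cannot cancel.

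**Lemma 4 (Refreshes).** *For each $\eta\le1/(KL)$, there is one noiseless instance on which every zero-mean correction sequence with at most $R$ changes has $\mathcal G\gtrsim L\Delta/\sqrt{RS}$.*

*Suppose also that $W$ is invariant under a transitive group of permutations of the workers, $\lambda_2(W)=\lambda\ge1/2$, $S\ge1/p$ and $\eta\le p/(KL)$. Then the bound improves to $L\Delta/\sqrt{pRS}$.*

This lemma concerns the gradient norm alone and allows the correction to know the instance. On networks such as rings, tori and hypercubes with symmetric lazy weights, it matches the third term of (5) with $\nu\ge1/2$, including the dependence on $p$.

In the last construction, the ideal correction points along a sequence of hidden coordinates. A successful correction must contain most of their indices, while the gradients it reads can encode only a few of them.

**Lemma 5 (Samples).** *Under the hypotheses of Theorem 2, $\mathcal E^*\gtrsim(L^4\Delta^4\sigma^2/(NS^3))^{1/5}$.*

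## 5 Conclusion

We determined how much gradient correction the NET-FLEET model update needs. With one gradient per round, the optimal exponent for the number of local updates is $3/5$. The optimal number of refreshes is $\Theta(mK)$, independently of the horizon.

The lower bounds apply to the update (2) with a constant step-size. They do not cover methods that change this update through a server step-size or repeated gossip of the model [5, 15]. The second and fourth terms of (6) and Proposition 3 use the consensus part of the metric. We have not proved them for the gradient norm alone, or determined their sharp dependence on $p$.

## Appendix A: Proof of Main Results

Define the stacks

$$\psi(y)=(\nabla f_i(y)-\nabla f(y))_i,\quad \delta_t=(\nabla f_i(x_t^{(i)})-\nabla f_i(\bar x_t))_i,\quad \xi_t=(g_t^{(i)}-\nabla f_i(x_t^{(i)}))_i.$$

Put $\psi_t=\psi(\bar x_t)$ and $G_t=|\nabla f(\bar x_t)|$. The map $\psi$ is $L$-Lipschitz, and $\|\delta_t\|\le L\|Q\mathbf x_t\|$. The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\sigma^2$ and $\mathbb E|\bar\xi_t|^2\le\sigma^2/m$. Update (2) splits into

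$$\bar x_{t+1}=\bar x_t-\eta(D_t+\bar\xi_t),\qquad D_t=\nabla f(\bar x_t)+\bar\delta_t,\tag{7}$$

$$Q\mathbf x_{t+1}=W_tQ\mathbf x_t-\eta(\mathbf c_t+\psi_t+Q\delta_t+Q\xi_t).\tag{8}$$

### A.1 Proof of Lemma 1

We have $2\langle\nabla f(\bar x_t),D_t\rangle=G_t^2+|D_t|^2-|\bar\delta_t|^2$. Smoothness and (7) therefore give

$$\mathbb Ef(\bar x_{t+1})\le\mathbb E\Big[f(\bar x_t)-\frac\eta2G_t^2-\frac\eta2(1-\eta L)|D_t|^2+\frac{\eta L^2}2\|Q\mathbf x_t\|^2\Big]+\frac{L\eta^2\sigma^2}{2m}.$$

Sum over $t<T$ and divide by $\eta T/2$. ∎

### A.2 Proof of Lemma 2

For sequences indexed by steps and by refreshes, respectively, define

$$\|a\|_T^2=\frac1T\sum_{t<T}\mathbb E\|a_t\|^2,\qquad [a]^2=\frac PT\sum_{0\le n<T/P}\mathbb E\|a_n\|^2.$$

Since $P\le T$, the second sum has at most $2T/P$ terms. Also $P\le P'$, because $\beta\nu\le1$. Put $e=\|\mathbf c+\psi\|_T$, $X'=L[Q\mathbf x_{nP}]$ and $\varsigma=\eta L\sigma\sqrt{K/p}$. All these quantities are finite.

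*Step 1: consensus error.* Unroll (8) from $Q\mathbf x_0=0$. The input at step $t-1-j$ reaches $Q\mathbf x_t$ through a matrix of norm at most $\kappa_j=\lambda^{\lfloor j/K\rfloor}$ on zero-mean stacks. We have $\sum_j\kappa_j^2\le\sum_j\kappa_j=K/p$. Young's convolution inequality and orthogonality of the noise give the first bound in

$$X\le h(e+X)+\varsigma,\qquad X'\le h\sqrt{1+pH}\,(e+X)+\sqrt2\,\varsigma.\tag{9}$$

For the second bound, let $d_t=\mathbf c_t+\psi_t+Q\delta_t$. By Cauchy–Schwarz, the contribution of these inputs to $Q\mathbf x_{nP}$ has squared norm at most $\eta^2(K/p)\sum_{t<nP}\kappa_{nP-1-t}\|d_t\|^2$. Sum over $n$, using

$$\sum_{n:\,nP>t}\kappa_{nP-1-t}\le\frac1{1-\lambda^H}\le1+\frac1{pH}.$$

This proves (9). The hypotheses also give $h^2(1+pH)=h^2+h\eta LP\le1/8$.

*Step 2: correction error.* Let $M=I-\beta(I-V)$ and $A_k=M^k(I-M)$. On zero-mean stacks, the eigenvalues of $M$ lie in $[0,1-\beta\nu]$. Hence $\sum_{k\ge0}A_k=Q$, and for $k\ge1$,

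$$\|A_k\|_{\rm op}\le\max_{x\ge\beta\nu}xe^{-kx}\le k^{-1}\exp(-k\beta\nu/2).$$

For $nP<t\le(n+1)P$, the algorithm has $\mathbf c_t=-\sum_{k=0}^nA_k\hat{\mathbf g}_{(n-k)P}$. Let $\hat\xi$ be the noise in $\hat{\mathbf g}$, and set $\psi_t=\psi_0$ for $t<0$. Then

$$\mathbf c_t+\psi_t=(\psi_t-\psi_{nP})+\sum_{k\ge1}A_k(\psi_{nP}-\psi_{(n-k)P})+M^{n+1}\psi_0-\sum_{k=0}^nA_k(\delta+\hat\xi)_{(n-k)P}.$$

Every term but the first depends only on $n$, so its contribution to $e$ is at most its $[\cdot]$-norm. We bound the terms in order.

- By (7), the first term contributes at most $\eta L(PD+\sigma\sqrt{P/m})$.
- By (7) and Cauchy–Schwarz, $[\psi_{nP}-\psi_{(n-k)P}]\le\eta L(kPD+\sigma\sqrt{2kP/m})$. Summing against $\|A_k\|_{\rm op}$ gives $O(\eta LP'D+\eta L\sigma\sqrt{P'/m})$.
- We have $[M^{n+1}\psi_0]\le\zeta\sqrt{P'/T}$. The omitted step $t=0$ contributes $\zeta/\sqrt T$.
- For each eigenvalue $\omega$ of $M$, the kernel $\omega^k(1-\omega)$ is nonnegative with sum at most one. Young's inequality in each eigenspace bounds the $\delta$-term by $[\delta_{nP}]\le X'$.
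- The noise is uncorrelated across workers and steps. Since $\sum_k\omega^{2k}(1-\omega)^2\le1-\omega\le2\beta$, the $\hat\xi$-term has mean square at most $\frac{\sigma^2}{bm}\sum_k\operatorname{tr}A_k^2\le2\beta\sigma^2/b$.

Thus $e\le X'+O(\Gamma)$. Together with (9), this gives

$$e+X\le\big(8^{-1/2}+\tfrac1{16}\big)(e+X)+O(\Gamma+\varsigma).$$

Hence $e+X\lesssim\Gamma+\varsigma$. Substituting into the first bound of (9) proves the lemma. ∎

### A.3 Proof of Theorem 1

Put $\gamma=\eta KL$. For a small absolute constant $c_0\le1/16$, choose

$$\gamma=\min\Big\{c_0p,\ \Big(\frac{c_0\nu pR}{4S}\Big)^{1/2},\ \Big(\frac{L\Delta mK}{\sigma^2S}\Big)^{1/2},\ \Big(\frac{L\Delta pK}{\sigma^2S}\Big)^{1/3},\ \Big(\frac{L\Delta\nu p^3N}{\sigma^2S^2}\Big)^{1/5}\Big\},\qquad\beta=\frac{\gamma^2H}{c_0\nu p}.$$

Since $H\le2S/R$, we have $\beta\le1/2$. Moreover, $h\le c_0$ and $h\eta LP'=c_0$.

In Lemma 2, the coefficient of $D$ is now $O(c_0)$. For $c_0$ small enough, its contribution to $2X^2$ is at most $D^2/2$, which Lemma 1 absorbs. Using $H/b\le4S/N$, the remaining terms give

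$$\mathcal E=\mathcal G+X^2\lesssim\frac{L\Delta}{\gamma S}+\frac{\gamma\sigma^2}{mK}+\frac{\gamma^2\sigma^2}{pK}+\frac{\gamma^4\sigma^2S}{\nu p^3N}+\frac{\zeta^2}{pS}.$$

By the choice of $\gamma$, each of the three middle terms is at most $L\Delta/(\gamma S)$. Bounding $1/\gamma$ by the sum of the five reciprocals yields (5). ∎

### A.4 Proof of Lemma 3

All hard instances start at $x^0=0$. For $\epsilon^2\le L\Delta/4$, put $U=\Delta/(2\epsilon)$ and define $F_\epsilon$ by $F_\epsilon(0)=0$ and

$$F_\epsilon'(u)=\min\{0,\ -\epsilon+\tfrac L4(u-U)_+\}.$$

This function is convex and $L/4$-smooth. It satisfies $|F_\epsilon'|\le\epsilon$, with equality on $(-\infty,U]$. Its initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$.

(a) Take $f_i=F_\epsilon$ without noise, with $\epsilon^2=\min\{L\Delta/4,\Delta/(2\eta T)\}$. Whatever the corrections are, (7) gives $|\bar x_t|\le\eta\epsilon T\le U$. Hence $\mathcal G=\epsilon^2$.

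(b) Take $f_i(x)=Lx^2/2$ with independent noise $\pm\sigma$. Then

$$\mathbb E\bar x_t^2=\frac{\eta^2\sigma^2}m\sum_{j<t}(1-\eta L)^{2j}.$$

When $\eta LT\ge1$ and $t\ge T/2$, the sum is $\gtrsim1/(\eta L)$.

(c) Take $f_i=0$ with the same noise, so that $\mathbb E\|Q\xi_t\|^2\ge2\sigma^2/3$. The correction used at steps $sK+1,\dots,sK+K$ is fixed before their noise is drawn. Conditional variances therefore give

$$\mathbb E\|Q\mathbf x_{sK+k}\|^2\ge\tfrac23\eta^2\sigma^2\max\{1,k-1\}\qquad(s\ge1,\ 0\le k<K).$$

Average over $s$ and $k$. ∎

### A.5 Proof of Lemma 4

**Time slots.** This setup is also used for Lemma 5. Let $\tau=\lceil K/2\rceil$ and $\mu=\eta L\tau\le1$. Choose a multiple $n$ of $K$ with

$$2\tau/\mu^2\le n\le4\tau/\mu^2,\qquad\text{so that}\qquad 2/\mu\le\eta Ln\le4/\mu.$$

If $n>T/4$, then $\eta L<4/\sqrt{T\tau}$. The instance of Lemma 3(a) then gives $\mathcal G\gtrsim L\Delta\sqrt{\tau/T}\gtrsim L\Delta/\sqrt S$, which suffices. So assume $n\le T/4$.

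Define the slots $I_j=\{jn,\dots,(j+1)n\}$, and let $B=\lceil T/(2n)\rceil$. Then $Bn\ge T/2$ and $(B+1)n<T$. Call $t\in I_j$ *admissible* if $t+\tau\in I_j$ and $t\bmod K\le K-\tau$. Each slot has at least $n/2$ admissible times. For each of them,

$$\mathbf x_{t+\tau}=W_t\mathbf x_t-\eta\sum_{t'=t}^{t+\tau-1}(\mathbf g_{t'}+\mathbf c_{t'}).\tag{10}$$

**The instance.** The variables are $u\in\mathbb R$, $z\in\mathbb R^2$ and $w\in\mathbb R$. Let $v_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$. These are unit vectors with sum zero. Let $\Pi$ be the projection onto the cone $\{(z,w):|z|\le w\}$, and put $\rho(y)=\frac12|y|^2+\frac12|\Pi y|^2$ for $y=(z,w)$.

The function $\rho$ is convex, and $\nabla\rho(y)=y+\Pi y$ is $2$-Lipschitz. The projection equals $y$ if $|z|\le w$, equals $0$ if $|z|\le-w$, and equals $\frac{w+|z|}2(z/|z|,1)$ otherwise. Therefore

$$|\nabla\rho(y)|\ge|y|,\qquad|\nabla_z\rho|\le2|z|,\qquad\partial_w\rho=\tfrac32w+\tfrac12\max\{|w|,|z|\}.\tag{11}$$

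Let $\ell=L/4$ and $\epsilon^2=\alpha L\Delta\sqrt{\tau/(RT)}$, where $\alpha\le1/4$ is a small absolute constant. Set

$$f_i(u,z,w)=F_\epsilon(u)+\ell u\langle v_i,z\rangle+\ell\rho(z,w).$$

Each $f_i$ is $L$-smooth, $f=F_\epsilon+\ell\rho$, and $\zeta=0$.

Fix a correction sequence and suppose that $\mathcal G<\epsilon^2/2$. Since $G_t\ge\epsilon$ whenever $\bar u_t\le U$, some $t\le Bn$ has $\bar u_t>U$. We show that this is impossible. Put

$$Z_t=\frac1m\sum_i|z_t^{(i)}|,\qquad Y_j=\epsilon+\frac Ln\sum_{t\in I_j}Z_t.$$

*Step 1: small gradients force small $Y_j$.* By (11), $\ell|\bar w_t|\le G_t$. The $w$-coordinate of (7) then gives

$$\ell Z_t\le3G_t+2(\bar w_t-\bar w_{t+1})/\eta.$$

Sum this over $t_1\le t<t_2$. Then average over $t_1\in I_{j-1}\setminus I_j$ and $t_2\in I_{j+1}\setminus I_j$. For $j=0$, take $t_1=0$ instead, where $\bar w_0=0$, and let $I_{-1}=\emptyset$. Since $Z_t\ge0$ and $\eta\ell n\ge1/2$, we obtain

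$$\ell\sum_{t\in I_j}Z_t\le7\sum_{t\in I_{j-1}\cup I_j\cup I_{j+1}}G_t.$$

Cauchy–Schwarz now yields

$$\sum_{j<B}Y_j^2\lesssim\frac Tn(\epsilon^2+\mathcal G)\lesssim\frac{\mu^2\epsilon^2T}\tau.\tag{12}$$

*Step 2: a constant correction confines $\bar u$.* We have $|\bar u_{t+1}-\bar u_t|\le\eta(\epsilon+\ell Z_t)$. Hence

$$\ell|\bar u_t-\bar u_{t'}|\le Y_j/\mu\qquad(t,t'\in I_j).\tag{13}$$

Call a slot *quiet* if $\mathbf c_t$ is constant on it. On a quiet slot, let $\kappa=\frac1m\sum_i\langle v_i,c_z^{(i)}\rangle$, where $c_z^{(i)}$ is the $z$-part of the correction. Take the inner product of worker $i$'s $z$-equation in (10) with $v_i$, and average over $i$. Since $|v_i|=1$ and $W_t$ is nonnegative and doubly stochastic,

$$\eta\Big|\sum_{t'=t}^{t+\tau-1}(\ell\bar u_{t'}+\kappa)\Big|\le Z_t+Z_{t+\tau}+2\eta\ell\sum_{t'=t}^{t+\tau-1}Z_{t'}.\tag{14}$$

Average over admissible $t$ and divide by $\eta\tau=\mu/L$. The right side becomes at most $5Y_j/\mu$. With (13), this gives

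$$|\ell\bar u_t+\kappa|\le6Y_j/\mu\qquad(t\in I_j).\tag{15}$$

*Step 3: total displacement.* For $t\le Bn$, the interval $[0,t]$ is covered by at most $R$ non-quiet slots and at most $R+1$ runs of consecutive quiet slots. Use (13) on each non-quiet slot. On each run, $\kappa$ is constant, so applying (15) at its two ends bounds the whole displacement.

This involves a set $\mathcal J$ of at most $3R+2$ slots. By Cauchy–Schwarz and (12),

$$L|\bar u_t|\lesssim\frac1\mu\sum_{j\in\mathcal J}Y_j\lesssim\epsilon\sqrt{RT/\tau}=2\alpha LU.$$

For small $\alpha$, this contradicts $\bar u_t>U$. Hence $\mathcal G\ge\epsilon^2/2\gtrsim L\Delta/\sqrt{RS}$.

**Transitive networks.** By symmetry, the columns of the projector onto the $\lambda$-eigenspace of $W$ have equal norms. Normalize them to obtain unit vectors $v_i\in\mathbb R^m$ with $\sum_iv_i=0$ and $\sum_{i'}W_{ii'}v_{i'}=\lambda v_i$. Use these vectors, with $z\in\mathbb R^m$ and $\tau=K\lfloor1/(2p)\rfloor$. Call $t\in I_j$ admissible whenever $t+\tau\in I_j$. There are again at least $n/2$ such times.

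A gossip step multiplies $\frac1m\sum_i\langle v_i,z^{(i)}\rangle$ by exactly $\lambda$. Thus (14) holds with weights in $[\lambda^{\tau/K},1]\subset[1/2,1]$ inside the left sum. This at most doubles the constant in (15). The other steps are unchanged, and $\tau\ge K/(4p)$ gives $\epsilon^2\gtrsim L\Delta/\sqrt{pRS}$. ∎

### A.6 Proof of Lemma 5

Let $\Lambda=(N^2SL^2\Delta^2/\sigma^4)^{1/5}\ge1$. The claim is $\mathcal E^*\gtrsim L\Delta/\sqrt{S\Lambda}$. Use the slots of A.5 with $\tau=\lceil K/2\rceil$. As there, we may assume $n\le T/4$.

We first fix a small absolute constant $\alpha\le1/4$, and then a large constant $C_1$. Put $J=\lceil C_1\Lambda\rceil$. If $J>R$, Lemma 4 proves the claim. So assume $J\le R\le\min\{S,N\}$, and set

$$\epsilon^2=\frac{\alpha L\Delta}{\sqrt{SJ}},\qquad a=\frac UJ,\qquad q=\frac{(La)^2}{\sigma^2}.$$

For $C_1$ large enough,

$$(La)^2=\frac{\epsilon^2S}{4\alpha^2J}\ge4\epsilon^2,\qquad Nq=\frac{\Lambda^{5/2}}{4\alpha J^{3/2}}\le\frac J{160}.\tag{16}$$

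In particular, $q\le1$.

**The instance.** The variables are $u\in\mathbb R$ and $z\in\mathbb R^d$. Group the workers into triples $\{3r-2,3r-1,3r\}$ for $1\le r\le\lfloor m/3\rfloor$. For each triple $r$ and each $0\le l<J$, draw an index $\theta_{r,l}$ independently and uniformly from $\{1,\dots,d\}$. The number of hidden indices is $J'=\lfloor m/3\rfloor J\ge mJ/5$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$. Worker $i$ in triple $r$ receives

$$f_i(u,z)=F_\epsilon(u)+c_1La^2\sum_{l=0}^{J-1}\chi\Big(\frac ua-l\Big)\sin\Big(\frac{z_{\theta_{r,l}}}a+\frac{2\pi i}3\Big).$$

Any remaining workers receive $F_\epsilon$. The sines cancel within each triple, so $f=F_\epsilon$. Also $\zeta=0$. The summands have disjoint supports. By (16), a small absolute constant $c_1$ therefore makes every $f_i$ $L$-smooth, with gradient of $\ell_1$-norm at most $La$.

The oracle tosses an independent coin with heads probability $q$. On tails it returns $0$. On heads it returns $(La/q)\operatorname{sign}(\partial_kf_i)\,e_k$ with probability $|\partial_kf_i|/(La)$ for each coordinate $k$, and $0$ with the remaining probability. This oracle is unbiased and has second moment at most $(La)^2/q=\sigma^2$. Its answers lie in a fixed set of $2d+3$ vectors.

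Suppose, for a contradiction, that $\mathcal E^*\le\epsilon^2/8$.

*Step 1: the correction must follow $\psi$.* Apply $Q$ to (10), average over the admissible $t\in I_j$, and divide by $\eta\tau$. This produces deterministic weights $\pi_t\in[0,2/n]$ on $I_j$ with sum one. With $\hat{\mathbf c}_j=\sum_t\pi_t\mathbf c_t$, we get

$$\Big\|\hat{\mathbf c}_j+\sum_t\pi_t\psi_t\Big\|\le\frac6{\mu n}\sum_{t\in I_j}L\|Q\mathbf x_t\|+\Big\|\sum_t\pi_t\xi_t\Big\|.$$

By (7),

$$L\max_{t\in I_j}|\bar x_t-\bar x_{jn}|\le\frac4{\mu n}\sum_{t\in I_j}\big(G_t+L\|Q\mathbf x_t\|\big)+\eta L\max_{t\in I_j}\Big|\sum_{t'=jn}^{t-1}\bar\xi_{t'}\Big|.$$

The first noise term has mean square at most $2\sigma^2/n$. By Doob's inequality, the second has mean square at most $4\eta^2L^2n\sigma^2$. Both are $O(\eta^2L^2n\sigma^2)$, because $\eta Ln\ge2$. Define

$$\Omega_j=\|\hat{\mathbf c}_j+\psi_{jn}\|+L\max_{t\in I_j}|\bar x_t-\bar x_{jn}|.$$

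The Lipschitz property of $\psi$, Cauchy–Schwarz, the bound $\mu^2n\ge K$ and Lemma 3(c) give

$$\mathbb E\sum_{j<B}\Omega_j^2\lesssim S\mathcal E^*+T\eta^2L^2\sigma^2\lesssim S\mathcal E^*.$$

By Markov's inequality and (16), each of the following events has probability at least $3/4$:

$$\frac1T\sum_{t<T}G_t^2<\frac{\epsilon^2}2,\qquad\sum_{j<B}\Omega_j^2\le C\alpha^2J(La)^2.\tag{17}$$

Here $C$ is an absolute constant independent of $\alpha$ and $C_1$. Both events hold with probability at least $1/2$.

*Step 2: the correction then reveals the hidden indices.* For each worker $i$ and each $j<B$, record the index of a largest-magnitude $z$-coordinate of $\hat c_j^{(i)}$, breaking ties by a fixed rule. The resulting list $\mathcal L$ has at most $mT$ entries and depends only on $(\mathbf c_t)$. Call a pair $(r,l)$ *missed* if $\theta_{r,l}\notin\mathcal L$.

Assume (17). Then $\bar u$ passes $U$ by time $Bn$. Assign each level $u_l=(l+\frac12)a$ to a slot $j<B$ in which $\bar u$ crosses it. We have $|u_l-\bar u_{jn}|\le\Omega_j/L$. Moreover, the point $y_l=(u_l,\bar z_{jn})$ satisfies

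$$\|\hat{\mathbf c}_j+\psi(y_l)\|\le\Omega_j.\tag{18}$$

For worker $i$ in triple $r$, the $z$-part of $\psi^{(i)}(y_l)$ is supported on the coordinate $\theta_{r,l}$. Its value there is $c_1La\cos(\varphi+2\pi i/3)$, where $\varphi$ is common to the triple. At least one of the three cosines has magnitude at least $1/2$. If $(r,l)$ is missed, that worker must have

$$|\hat c_j^{(i)}+\psi^{(i)}(y_l)|\ge c_1La/4.$$

By (18), level $l$ therefore has at most $16m\Omega_j^2/(c_1La)^2$ missed pairs.

A slot with $\Omega_j<La/2$ is assigned at most one level. Any other slot is assigned at most $1+2\Omega_j/(La)\le8\Omega_j^2/(La)^2$ levels, each with at most $m$ pairs. In both cases, the slot accounts for $O(m\Omega_j^2/(La)^2)$ missed pairs.

By (17), the total number of missed pairs is $O(\alpha^2mJ)$. This is at most $J'/2$ for small $\alpha$. Thus, with probability at least $1/2$, at least half of the hidden indices lie in $\mathcal L$.

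*Step 3: the gradients read cannot supply these indices.* By (16), the expected number of heads among the $mN$ calls that are read is at most $J'/32$. With probability at least $7/8$, there are at most $J'/4$ heads.

Condition on such an outcome of these coins and on the seed. Both are independent of $\theta$. The answers read then range over a set of at most $(2d+3)^{J'/4}$ sequences, and this set does not depend on $\theta$. Each sequence determines $(\mathbf c_t)$, and hence one list.

For $d\ge mT$, a fixed list contains at least half of the hidden indices with probability at most $2^{J'}(mT/d)^{J'/2}$. A union bound over the lists gives

$$(2d+3)^{J'/4}\,2^{J'}(mT/d)^{J'/2},$$

which is less than $1/8$ when $d$ is a large enough multiple of $(mT)^2$.

So $\mathcal L$ contains half of the hidden indices with probability at most $1/4$. This contradicts Step 2. Hence $\mathcal E^*>\epsilon^2/8\gtrsim L\Delta/\sqrt{S\Lambda}$. ∎

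### A.7 Proofs of Theorem 2 and Proposition 3

If $\eta LT<1$, Lemma 3(a) gives $\mathcal E^*\gtrsim L\Delta$. Since $\sigma^2\le L\Delta\sqrt S$, this implies both claims. Otherwise, Lemma 3 gives

$$\mathcal E^*\gtrsim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}m+\eta^2L^2K\sigma^2.\tag{19}$$

The weighted AM–GM inequality yields the first two terms of (6). Lemmas 4 and 5 supply the other two, which proves Theorem 2.

For NET-FLEET, take $f_i=0$ with independent noise $\pm\sigma$. The iterates are linear in the noise. By (2) and (3), for $1\le k<K$ the coefficient of $\xi_{sK}$ in $\mathbf x_{sK+k}$ is

$$-\eta\,[\,I-(k-1)(I-W)\,].$$

If $Kp\ge8$ and $k\ge K/2$, the bracket has singular values at least $(k-1)p-1\ge Kp/4$ on zero-mean stacks. Hence $\mathcal E^*\gtrsim(p\eta KL\sigma)^2$. If $Kp<8$, the same bound follows from Lemma 3(c). Combining it with the first term of (19) by AM–GM proves Proposition 3. ∎

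### A.8 Proof of Corollary 4

The three conditions say exactly that the last three terms of (6) are $O(1/\sqrt{mKS})$. Theorem 1 therefore proves sufficiency.

Conversely, suppose $\mathcal E^*=O(1/\sqrt{mKS})$. The second term of (6) holds for every step-size, so $K=O(S/m^3)$. If $\eta K>1$, Lemma 3(b) gives $\eta K=O(\sqrt{mK/S})=O(1)$. In either case, $\eta K\le C'$ for some constant $C'\ge1$.

Apply Theorem 2 to the subclass of instances with $\Delta=1$ and $L=\sigma^2=1/C'$. Decreasing $L$ only decreases the metric (4). The last two terms of (6) then give the conditions on $R$ and $N$.

Setting $R=N=S$ gives the exponent $3/5$. For NET-FLEET, Proposition 3 forces $S^{-2/3}=O(1/\sqrt{mKS})$, that is, $K=O(S^{1/3}/m)$. ∎
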